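# A Capacity Law for Ray Interference: REINFORCE on Random Long-Horizon Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ray interference, an on-policy learner with shared parameters acquires its tasks one after another, with long plateaus in between. We determine the number and the lengths of these plateaus in a random multi-step problem. Each of $K$ tasks is a chain of $H$ binary decisions with one final reward, and states have independent random features in dimension $d$. The learner is sampled REINFORCE with a constant step size, and $H\to\infty$ with $\log K=o(H)$.

When $d/H^3\to D$, a two-layer leaky-ReLU network of any width, with its hidden layer trained from a small initialization, learns exactly $\lceil c_*D\rceil$ tasks. It never receives a reward on any other. Here $c_*$ is explicit, and we assume that $c_*D$ is not an integer and that more tasks are available. Each plateau is exponentially longer than the previous one, with explicit exponents. The same holds for a class of centered kernels.

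For linear policies with $d\gg H^3$ we find the limiting learning curve. If the initial policy is better than chance, the capacity over unlimited training is $(1+o(1))c_*d/H^3$. With a fixed fraction of off-policy episodes, the same networks learn order $d/H$ tasks.

## 1. Introduction

A reinforcement learning (RL) agent that shares parameters across tasks alters its behavior on all of them whenever it improves on one. If it also collects its own data, it may stop seeing the rewards it needs for the others. Schaul, Borsa, Modayil and Pascanu [1] named this combination *ray interference* and derived its dynamics for a bandit with two contexts. With more contexts, their simulations showed a staircase whose steps seemed to lengthen exponentially. They argued informally that the effect should extend to multi-step problems and to neural networks.

This leaves three questions. Does the staircase appear in such problems when nobody has arranged for the tasks to conflict? How long are its steps? Does it reach the top? We answer them for random tasks with a long horizon:

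> *On random tasks of horizon $H$ with $d$-dimensional features, and for the approximators and scalings specified below, REINFORCE runs out of rewards after learning order $d/H^3$ tasks, although the approximator can represent order $d/H$ of them.*

Here is the intuition. Suppose $k$ tasks have been solved by time $t$. Their $kH$ states have logits of size $\log t$, which leak into every other state as noise of size $\sqrt{kH/d}\,\log t$. About half the decisions of an unsolved task are pushed the wrong way, and these penalties add up along the episode. At late times its success probability is therefore a power of $1/t$, with exponent proportional to $\sqrt{kH^3/d}$. Once the exponent exceeds one, the expected number of future rewards is finite.

The closest earlier work is by He, Li, Li and Jiang [2], who prove permanent loss of solvable prompts for linear policies under sampled group updates. They compute the fraction lost in a one-token model with equal angles between prompts. For sequences, they show that a given set of prompts is the surviving set with positive probability if the negative token margins on every other prompt have a large enough sum. That criterion is the one behind our last plateau. We determine what happens with probability tending to one on random tasks, including the number of survivors and the time at which each is learned, and we treat trained nonlinear networks.

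Other work shows slow or failed convergence of policy gradient on constructed instances [3–6], or a barrier caused by low likelihood under the base model [7]. In our problem all tasks start with the same likelihood on the exponential scale, and learning itself creates the barrier.

Section 2 gives the setting and the exact staircase. Section 3 treats a growing number of plateaus, and Section 4 discusses consequences and limits. The appendices contain the proofs.

## 2. An explicit setting

### 2.1 Tasks and learner

Task $k\in\{1,\dots,K\}$ has states $i=(k,1),\dots,(k,H)$, visited in order. We write $i\in k$ for these states. State $i$ has a feature $x_i$, uniform on the unit sphere of $\mathbb R^d$, and a correct action $y_i$, uniform on $\{\pm1\}$. All of these are independent. A wrong action ends the episode with reward 0, and $H$ correct actions earn reward 1.

The policy adds a learned logit $f(x)$ to a frozen base policy, which has log-odds $b\ge0$ of acting correctly. The case $b=0$ is the uniform policy. With $\sigma(z)=1/(1+e^{-z})$, the margins, success probabilities and total performance are
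$$z_i=b+y_if(x_i),\qquad p_k=\prod_{i\in k}\sigma(z_i),\qquad J=\sum_kp_k .$$
The base policy succeeds with probability $p_0=e^{-u_0H}$, where $u_0=\log(1+e^{-b})$.

Each task is attempted at the times of an independent Poisson process of rate one. Equivalently, every episode picks a task uniformly, and a unit of time contains $K$ episodes on average. REINFORCE [9] does nothing after a failure. After a success on task $k$, it adds
$$\eta\sum_{i\in k}\sigma(-z_i)\,y_i\nabla f(x_i)$$
to the parameters.

The step size $\eta>0$ and the offset $b$ are arbitrary and fixed. Throughout, $H\to\infty$ and $\log K=o(H)$. "W.h.p." means with probability tending to one over the tasks and the training.

### 2.2 Function approximators

**Networks.** Fix $\beta\in(0,1]$ and let $\phi(x)=\max(x,\beta x)$. For any even width $m$, which may depend on $H$, let
$$f(x)=\frac1{\sqrt m}\sum_{\nu=1}^m a_\nu\,\phi(\langle w_\nu,x\rangle).$$
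Half of the fixed signs $a_\nu$ are $+1$, and the weights $w_\nu$ are trained. At the kink, $\phi'$ may be any value in $[\beta,1]$. The initialization is small:
$$\delta_0:=\sqrt m\max_{\nu,i}|\langle w_\nu(0),x_i\rangle|\to0 .$$
Taking $\beta=1$ gives a linear policy.

**Kernels.** Here $f$ starts at zero and is linear in fixed features with kernel $\kappa(\langle x,x'\rangle)$. We assume $\kappa(1)=1$ and $\kappa(\rho)=s\rho+O(\rho^2)$ near zero, for some $s\in(0,1]$. One example is a linear policy supplemented by a private parameter for every state. Another is the normalized tangent kernel [10] of an infinitely wide, bias-free tanh network of any fixed depth.

### 2.3 The staircase

One random variable describes the effect of solved tasks on an unsolved one.

**Definition 1 (Crosstalk).** For networks and kernels respectively, let
$$F(P,Q)=\frac{\phi(P-\beta Q)-\phi(Q-\beta P)}{1+\beta^2},\qquad F(P,Q)=s(P-Q).$$
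With $Z_1,Z_2$ independent standard normals, set
$$\Xi=F(Z_1,Z_2)/\sqrt2,\qquad \psi(v)=\mathbb E\log\bigl(1+e^{-b-v\Xi}\bigr).$$

The function $\psi$ is strictly convex and increasing on $[0,\infty)$, and $\psi(0)=u_0$. It is the log-loss per decision under crosstalk of strength $v$.

**Definition 2 (Capacity).** For $D>0$, let
$$c_*=\sup_{v\ge0}\Bigl(\frac v{\psi(v)}\Bigr)^2,\qquad k_*=c_*D .$$
For integers $0\le k<k_*$, let $u_k$ be the smallest positive solution of
$$u=\psi\bigl(u\sqrt{k/D}\bigr).$$

These solutions exist and satisfy $u_0<u_1<\cdots$. For a uniform base policy the constant has a closed form (Appendix D.1):

| Approximator | $c_*$ when $b=0$ |
|---|---|
| Linear | $2\pi$ |
| Network of any width | $8\pi(1+\beta^2)^2/(1+\beta)^4$ |
| Kernel | $2\pi/s^2$ |

Call the first reward on a task an *arrival*, and let $T_1<T_2<\cdots$ be the arrival times.

**Theorem 1 (Exact staircase).** *Take a network or kernel from Section 2.2. Suppose that $d/H^3\to D\in(0,\infty)$, that $k_*$ is not an integer, and that $K>\lceil k_*\rceil$.*

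1. *For $0\le k<k_*$, we have $H^{-1}\log T_{k+1}\to u_k$ in probability.*
2. *For each fixed $u>0$ different from every $u_k$, we have $J(e^{uH})\to\#\{k:u_k<u\}$ in probability.*
3. *W.h.p. exactly $\lceil k_*\rceil$ tasks are ever rewarded. As $t\to\infty$, their success probabilities tend to one and all others tend to zero.*

Each finite plateau is thus longer than its predecessor by a factor $e^{(u_k-u_{k-1}+o(1))H}$, and the last one never ends. For example, a linear policy with $d=H^3$ and $b=0$ learns seven tasks, whether it is offered eight or $H^{100}$.

### 2.4 Contrast examples

Removing either parameter sharing or exclusively on-policy data removes the staircase.

**Proposition 2.** *Fix $u>u_0$ and let $t=e^{uH}$.*

1. *A table with one logit per state, started at zero, has $K-J(t)\to0$ in probability.*
2. *Take a network from Section 2.2 and $K\le c\,d/H$, for a small absolute constant $c$. Play each episode with the base policy with a fixed probability $\zeta\in(0,1]$, and use the same update without importance weights. Then $t^{-1}\int_0^t(K-J)\to0$ in probability.*

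In the regime of Theorem 1, the network therefore learns order $H^2$ tasks with some off-policy data, and a bounded number without it.

## 3. Generalization to many plateaus

When $d\gg H^3$, the staircase becomes a continuous curve. For $u\ge u_0$ define
$$c(u)=\max\bigl\{(v/\psi(v))^2:\ v\ge0,\ \psi(v)\le u\bigr\},$$
and set $c(u)=0$ for $u<u_0$. This function is continuous and nondecreasing, with limit $c_*$.

**Theorem 3 (Extensive capacity).** *Take a linear policy started at zero. Suppose that $D:=d/H^3\to\infty$ and $K>2k_*$, still with $\log K=o(H)$.*

1. *For each fixed $u>0$, we have $J(e^{uH})/D\to c(u)$ in probability.*
2. *If $b>0$, then w.h.p. the number of tasks ever rewarded is $(1+o(1))\,c_*d/H^3$. As $t\to\infty$, their success probabilities tend to one and all others tend to zero.*

This covers every polynomial dimension larger than $H^3$. The capacity can also be written as
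$$k_*=c_*u_0^2\cdot\frac{d/H}{\log^2(1/p_0)} .$$
For linear policies, $c_*u_0^2$ equals $2\pi\log^22$ at $b=0$ and tends to $1/e$ as $b\to\infty$. Compared with the $d/H$ of Proposition 2, on-policy training loses a factor of order $\log^2(1/p_0)$.

## 4. Discussion

**Why do the plateaus lengthen?** Schaul et al. offered two interpretations: accumulated suppression of the remaining tasks, and a tug-of-war with those already learned. The first operates here. Solved tasks stay solved, and nearly all of a plateau is spent waiting for a single reward. The harm needs no systematic opposition between tasks. The crosstalk is symmetric, and it raises the log-loss by convexity.

**Would gradient similarity reveal it?** For a linear policy, the cosine between the gradients of any two tasks is $O(1/H)$ at all times, by (G2) below. This measure of interference vanishes even when almost every task is lost. The log-loss on unsolved tasks is more informative, since learning stops when it stays above $\log t$ by a constant factor. Related suppression has been reported for language models [8].

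**What helps?** In our network model, width has no effect on capacity. Private parameters and kernel depth change only the constant. A better base policy helps through the factor $\log^2(1/p_0)$. Unweighted off-policy episodes restore the order $d/H$, which supports a remedy suggested in [1].

**What is not covered?** Our tasks are independent, so they offer no systematic positive transfer. We treat binary actions and REINFORCE without a baseline. Output weights are fixed, and depth enters only through kernels with $\kappa(0)=0$, which excludes a shared bias. We do not treat integer $k_*$ in Theorem 1. For $b=0$ and $d\gg H^3$, our result covers times $e^{O(H)}$ only.

## 5. Conclusion

On random long-horizon tasks, ray interference determines the whole learning curve of REINFORCE in the models studied here. One function $\psi$ gives both the lengths of the plateaus and the number of tasks learned. That number is far below what the approximator can represent, because confidence on solved tasks eliminates the rewards needed for the rest.

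## Appendix A. Common tools

Write
$$\ell(z)=\log(1+e^{-z}),\qquad q_i=\sigma(-z_i),\qquad \ell_k=-\log p_k=\sum_{i\in k}\ell(z_i).$$
We have $q_i\le\ell(z_i)$. Both quantities change by at most a factor $e^{|x|}$ when the margin moves by $x$. The vectors $\mathbf z_k,\mathbf q_k\in\mathbb R^H$ collect the values on task $k$.

Let $n_k(t)$ count the rewards on task $k$. Put $L_k=\log(1+n_k)$ and $L=(L_k)_k$. Let $\alpha_i$ be the sum of $\eta q_i$ over the past rewards on the task containing $i$. Unmarked vector norms are Euclidean. Constants $c,C$ do not depend on $H$, $K$ or $m$, and $o(\cdot)$ terms are uniform in time, tasks and width.

**Geometry.** Let $\rho_{ii'}=\langle x_i,x_{i'}\rangle$. W.h.p. the following hold.

- **(G1)** For $i\ne i'$, both $|\rho_{ii'}|$ and $|\kappa(\rho_{ii'})|$ are at most $\mu:=C\sqrt{\log(KH)/d}$. In both theorems $\mu=o(1/H)$.
- **(G2)** For every set of $r\le d/H$ tasks, the Gram matrix $G$ of their features satisfies $\|G-I\|\le C\sqrt{rH/d}$.
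- **(G3)** Every task has $H/2+o(H)$ states with each correct action.

The first follows from $\mathbb P(|\rho_{ii'}|>x)\le2e^{-dx^2/2}$, and the third from Hoeffding's inequality. For the second, $N\le d$ independent uniform unit vectors satisfy $\|G-I\|\le C\sqrt{N/d}$ with probability at least $1-2e^{-N}$ [14, Theorem 5.58]. A union bound over at most $K^r$ sets, and then over $r$, gives (G2).

**Clocks.** Rewards on task $k$ have intensity $p_k$. We construct them as $n_k(t)=\Pi_k(\Lambda_k(t))$, where $\Lambda_k(t)=\int_0^tp_k$ and the $\Pi_k$ are independent unit Poisson processes. This standard time change is also used in [2].

The maximal inequality for the martingales $\exp(\Pi_k(s)-(e-1)s)$ and $\exp(-\Pi_k(s)+(1-1/e)s)$ shows that, with probability at least $1-2Ke^{-H}$,
$$\Lambda_k(t)/2-H\le n_k(t)\le2\Lambda_k(t)+H\qquad\text{for all }k,t.\tag{1}$$
In particular, $L_k\le\log(1+t)+o(H)$.

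Several estimates, such as (1), hold w.h.p. at all relevant times and involve only the features and the past. We stop the process when one of them first fails, so that they can be used inside intensity calculations.

**Lemma 4 (One reward).** *Assume (G1), with $H$ large. A reward on task $k$ lowers $\ell_k$ by at least $c\|\mathbf q_k\|^2$. It raises any other $\ell_j$ by at most the increase in $\|\alpha\|_1$. If $\|\mathbf z_k\|\le C\sqrt H$, it lowers $\ell_k$ by at least $4c_0H$, where $c_0\in(0,u_0/4]$ depends on $C$.*

*Proof.* The margin of state $i$ changes by $\eta\sum_{i'\in k}M_{ii'}q_{i'}$. For a kernel, $M_{ii'}=y_iy_{i'}\kappa(\rho_{ii'})$. For a network,
$$M_{ii'}=y_iy_{i'}\rho_{ii'}\,\frac1m\sum_\nu s_{\nu i}\,\phi'(\langle w_\nu,x_{i'}\rangle),$$
where $s_{\nu i}\in[\beta,1]$ is a secant slope of $\phi$. So $M_{ii}$ lies between a positive constant and 1, and $|M_{ii'}|\le\mu$ otherwise.

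The diagonal terms lower $\ell_k$ by at least $c\|\mathbf q_k\|^2$. The other terms raise it by at most $C\mu\|\mathbf q_k\|_1^2\le C\mu H\|\mathbf q_k\|^2$, which is negligible. The bound for $\ell_j$ follows from $H\mu\le1$. Finally, if $\|\mathbf z_k\|\le C\sqrt H$, then half the states have $|z_i|\le2C$, so $\|\mathbf q_k\|^2\ge cH$. ∎

**Lemma 5 (Logarithmic growth).** *Let $\gamma\in[1/2,1]$ and $i\in k$. If $|z_i-\gamma\alpha_i|\le\theta$ just before every past reward on task $k$, then $|\gamma\alpha_i-L_k|\le\theta+C$.*

*Proof.* Before each reward, $e^{\gamma\alpha_i}q_i\in[e^{-\theta}/2,e^\theta]$. The reward therefore increases $e^{\gamma\alpha_i}$ by an amount in $[ce^{-\theta},Ce^\theta]$. Sum over the rewards and take logarithms. ∎

**Lemma 6 (Empirical laws).** *Let $\xi_1,\dots,\xi_H$ be i.i.d. vectors of fixed dimension. Suppose they are uniformly sub-Gaussian and their law tends to that of a standard normal vector $Z$. For each $\varepsilon>0$, except with probability $e^{-c(\varepsilon)H}$, we have $\sum_h\|\xi_h\|^2\le CH$ and*
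$$\Bigl|\frac1H\sum_hg(\xi_h)-\mathbb Eg(Z)\Bigr|\le\varepsilon\quad\text{for all 1-Lipschitz }g.$$

*Proof.* The first bound is Bernstein's inequality. For the second, assume $g(0)=0$. By the first bound, replacing $g$ by its composition with projection onto a ball of radius $R$ costs at most $C/R$. On this ball the functions $g$ have a finite uniform net. Apply Hoeffding's inequality and convergence in law to each member of the net. ∎

We apply Lemma 6 to $e^{o(H)}$ samples at once, letting $\varepsilon\to0$ slowly.

## Appendix B. Derivation of the staircase

Put $r_*=\lceil k_*\rceil$.

### B.1 Reward counts determine the policy

The neuron calculation below follows analyses of supervised learning on nearly orthogonal data [11, 12].

**Lemma 7.** *W.h.p., whenever at most $r_*$ tasks have been rewarded, the following hold.*

(a) *Every state $i$ of a rewarded task $k$ has $z_i=L_k+o(H+\|L\|)$.*

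(b) *Every unrewarded task $j$ has*
$$\ell_j=H\psi\Bigl(\frac{\|L\|}{H\sqrt D}\Bigr)+o(H+\|L\|),\qquad\|\mathbf z_j\|\le C\Bigl(\sqrt H+\frac{\|L\|}{\sqrt H}\Bigr).$$

*Proof.* Let $\theta=1+\mu\|\alpha\|_1$, which is nondecreasing in time. For a network,
$$w_\nu=w_\nu(0)+\frac{a_\nu}{\sqrt m}\sum_iy_ic_{\nu i}x_i,\qquad\beta\alpha_i\le c_{\nu i}\le\alpha_i .$$
Hence $\sqrt m\,a_\nu y_i\langle w_\nu,x_i\rangle$ is within $\theta$ of $c_{\nu i}$.

Once $\alpha_i>\theta/\beta$, the preactivation has sign $a_\nu y_i$. The slope of $\phi$ is then $\lambda_{\nu i}$, defined as 1 if $a_\nu=y_i$ and $\beta$ otherwise. Earlier rewards contribute at most $\theta/\beta+\eta$ to $\alpha_i$. Consequently
$$c_{\nu i}=\lambda_{\nu i}\alpha_i+O(\theta),\qquad z_i=\gamma\alpha_i+O(\theta),\qquad\gamma=(1+\beta^2)/2 .$$
For a kernel, the formula for $z_i$ holds directly with $\gamma=1$.

Lemma 5 gives $\gamma\alpha_i=L_k+O(\theta)$. Thus $\|\alpha\|_1\le CH(\|L\|+\theta)$. Since $\mu H\to0$, we obtain $\theta\le2+o(\|L\|)$, which proves (a).

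For (b), let $S$ be the rewarded set. For $i\in j$ and $k\in S$, define
$$P_k(i)=\sum_{i'\in k:\,y_{i'}=y_i}\rho_{ii'},\qquad Q_k(i)=\sum_{i'\in k:\,y_{i'}\ne y_i}\rho_{ii'} .$$
If we replace $c_{\nu i'}$ by $\lambda_{\nu i'}L_k/\gamma$ and drop the initialization, the margin of state $i$ becomes exactly
$$\hat z_i=b+F\Bigl(\sum_kL_kP_k(i),\ \sum_kL_kQ_k(i)\Bigr).$$

By (G2), the block of the Gram matrix between $j$ and $S$ has norm at most $C/H$. The replaced coefficients have errors $O(\theta)$. Applying Cauchy–Schwarz to each neuron and averaging gives
$$\sum_{i\in j}|z_i-\hat z_i|\le\sqrt H\cdot\frac CH\cdot\theta\sqrt{r_*H}+\delta_0H=o(H+\|L\|).$$
For a kernel the same estimate holds. Its nonlinear remainder contributes a further $CH\mu^2\|\alpha\|_1=o(1+\|L\|)$. The same block bound gives $\|\mathbf z_j\|\le C\sqrt H+C\|\alpha\|/H$, which is the second claim of (b).

Now fix any set $S$ of at most $r_*$ tasks and any $j\notin S$, and condition on the tasks in $S$. By (G1) and (G3), the $2|S|$ sums of features grouped by task and correct action have Gram matrix $(H/2)(I+o(1))$. The vectors
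$$H\sqrt{2D}\,\bigl(P_k(i),Q_k(i)\bigr)_{k\in S},\qquad i\in j,$$
therefore satisfy the hypotheses of Lemma 6. There are only $e^{o(H)}$ pairs $(S,j)$, so its conclusion holds for all of them.

As a function of this vector, $\ell(\hat z_i)$ has Lipschitz constant at most $C\|L\|/H$. Since $F$ is positively homogeneous, its Gaussian mean is $\psi(\|L\|/(H\sqrt D))$. This proves (b), simultaneously for all $L$. ∎

### B.2 Proof of Theorem 1

Define
$$\Delta_k(u)=u-\psi\bigl(u\sqrt{k/D}\bigr).$$
This function is concave, is negative at zero, and strictly decreases with $k$ for $u>0$.

If $k<k_*$, it is positive somewhere. It is then negative before $u_k$ and positive just after $u_k$. This also proves that the $u_k$ exist and increase. If $k>k_*$, the definition of $c_*$ gives
$$\Delta_k(u)\le-\bigl(\sqrt{k/k_*}-1\bigr)u.\tag{2}$$

Let $U=u_{r_*-1}+1$. We prove the following by induction on $k\le r_*$: $H^{-1}\log T_k\to u_{k-1}$ in probability, and w.h.p. each earlier task has between $T_k/10$ and $3T_k$ rewards at time $T_k$.

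For $k=1$, all tasks have $\ell_j=u_0H+o(H)$ until the first arrival, which proves the claim. Assume it for $k$. Write $T=T_k$ and label the new task $k$. All estimates below concern times before $T_{k+1}$.

**Step 1: no immediate competitor.** On $[T,2T]$ we have $\|L\|\ge\sqrt{k-1}\,(\log T-C)$. Lemma 7(b) and the equation for $u_{k-1}$ give $p_j\le e^{o(H)}/T$ for every unrewarded $j$. Hence, for each fixed $\varepsilon>0$, w.h.p. there is no further arrival before $T(1+e^{-\varepsilon H})$.

**Step 2: the new task is learned.** Just before $T$, Lemma 7(b) gives $\ell_k=\log T+o(H)$ and $\|\mathbf z_k\|\le C\sqrt H$. By Lemma 4, the first reward lowers $\ell_k$ by $4c_0H$, and later rewards on this task never raise it.

Let $T'=T(1+e^{-c_0H})$. On $[T,T']$, the earlier tasks have $q_i\le e^{o(H)}/T$ by Lemma 7(a). Their expected total contribution to $\|\alpha\|_1$ in this interval is at most $e^{-c_0H+o(H)}$. So w.h.p. they raise $\ell_k$ by at most 1.

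It follows that $p_k\ge e^{3c_0H}/T$ on $[T,T']$. By (1), $n_k(T')\ge e^{c_0H}$. Lemma 7(a) now shows that all $k$ rewarded tasks have success probability at least $1/2$ from $T'$ until $e^{UH}$.

**Step 3: the other tasks fall behind.** Take $\varepsilon<c_0$. At time $T(1+e^{-\varepsilon H})$, Step 2 and (1) give $L_j\ge(u_{k-1}-2\varepsilon)H$ for every rewarded $j$. Since $\Delta_k(u_{k-1})<0$, we can choose $\varepsilon$ so that
$$\psi\bigl((u_{k-1}-2\varepsilon)\sqrt{k/D}\bigr)>u_{k-1}.$$
From then until $2T$, every unrewarded task has $p_j\le e^{-cH}/T$. Together with Step 1, this gives $T_{k+1}>2T$ w.h.p.

**Step 4: the plateau.** We claim that every rewarded task has $t/10\le n_j(t)\le3t$ for $t\ge2T$. The upper bound follows from (1). The lower bound also follows from (1), provided $p_j\ge1/2$ on $[T',t]$.

Step 2 guarantees this proviso until $e^{UH}$. After that, Lemma 7(a) guarantees it as long as all these counts exceed $t/20$. They can therefore never fall to $t/20$, and the claim holds.

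Consequently, rewarded states have margins $(1+o(1))\log t$, and each unrewarded task satisfies
$$t\,p_j(t)=\exp\bigl(H\Delta_k(H^{-1}\log t)+o(\log t)\bigr).\tag{3}$$

Suppose $k<k_*$, and take a small $\varepsilon>0$. By (3), the total arrival intensity between $2T$ and $e^{(u_k-\varepsilon)H}$ is at most $Ke^{-c(\varepsilon)H+o(H)}\to0$. The intensity between $e^{(u_k+\varepsilon)H}$ and twice that time tends to infinity. This completes the induction and proves part 1.

Suppose $k=r_*>k_*$. Equations (2) and (3) give $p_j(t)\le t^{-1-c}$ for every unrewarded task. The total remaining arrival intensity is at most $K\int_{2T}^\infty t^{-1-c}\,dt\to0$. This proves part 3.

Finally, for $u$ as in part 2, the time $e^{uH}$ lies w.h.p. before $T_1$ or in one of the intervals $[2T_k,T_{k+1})$. At that time rewarded tasks have $p_j=1-o(1)$, and the others contribute at most $Ke^{-u_0H+o(H)}$ in total. This proves part 2. ∎

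## Appendix C. Derivation of the extensive law

Replace each $x_i$ by $y_ix_i$. The weight vector is then $w=\sum_i\alpha_ix_i$, and $z_i=b+\langle w,x_i\rangle$.

Fix $U>\max(u,u_0)$ and put $t_0=e^{UH}$. Stop if $\lfloor2k_*\rfloor$ tasks have been rewarded, so that an unrewarded task always exists. The number $N$ of rewarded states is $e^{o(H)}$, and so is $d$. By (G2), their Gram matrix satisfies $\|G-I\|\le C/H$. Constants in this appendix do not depend on $D$.

### C.1 The norm of the weights

We use the dyadic argument of Rademacher and Menshov. Let $\Gamma_i=\sup_{s\le t}|((G-I)\alpha(s))_i|$. We claim that
$$\|\Gamma\|\le C(1+\log N)\,\|G-I\|\,\|\alpha(t)\|=o(\|\alpha(t)\|).$$

Interpolate the jumps of $\alpha$ linearly. Cut its path into $2^a$ pieces of equal $\ell_1$ length, where $a=\lceil\log_2N\rceil$. Each $\alpha(s)$ is a sum of at most one dyadic increment per level, plus a remainder of norm at most $\|\alpha(t)\|/\sqrt N$.

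The increments at one level are nonnegative, so their squared norms sum to at most $\|\alpha(t)\|^2$. Each level therefore contributes at most $\|G-I\|\|\alpha(t)\|$ to $\|\Gamma\|$, and so does the remainder. This proves the claim.

Lemma 5 gives $|\alpha_i-L_k|\le\Gamma_i+C$. Hence, at all times,
$$\frac{\|w\|}{\sqrt d}=(1+o(1))\frac{\|L\|}{H\sqrt D}+o(1).\tag{4}$$

### C.2 Unrewarded tasks

Until task $j$ is first rewarded, the process coincides with the process run without task $j$. The latter is independent of the features of task $j$.

Suppose its directions $w/\|w\|$ can be covered by $e^{o(H)}$ balls of radius $1/d$, centered at unit vectors $\hat w$. Apply Lemma 6 to $(\sqrt d\langle\hat w,x_i\rangle)_{i\in j}$, for every center and every $j$. Moving a direction by $1/d$ changes these variables by at most $d^{-1/2}$. Using (4), w.h.p. every unrewarded task satisfies
$$\ell_j=R(t)+o\bigl(H+\|L\|/\sqrt D\bigr),\qquad R(t):=H\psi\Bigl(\frac{\|L\|}{H\sqrt D}\Bigr).\tag{5}$$

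Such a cover exists for the part of any path on which $\|\alpha\|_1\le e^{o(H)}$. Indeed, $\|w\|\ge c$ after the first reward, so the path of directions has length $e^{o(H)}$.

By (1) and (4), this includes all times up to $t_0$. On that interval the error in (5) is $o(H)$, and Lemma 6 also gives $\|\mathbf z_j\|\le C\sqrt H$. Let $c_0$ be the corresponding constant of Lemma 4.

### C.3 Arrival times

The function $R$ is nondecreasing. An unrewarded task has $\Lambda_j(t)\ge te^{-R(t)-o(H)}$ by (5), and $\Lambda_j(t)\le2H$ by (1). Therefore
$$R(t)\ge\log t-o(H),\qquad p_j(t)\le e^{o(H)}/t\quad\text{for unrewarded }j.\tag{6}$$

Fix $\varepsilon\in(0,c_0/5)$. W.h.p. every arrival $T\le t_0$ has these two properties:

- It satisfies $R(T^-)\le\log T+\varepsilon H$. The expected number of violations is at most $Ke^{-u_0H+o(H)}+KUHe^{-\varepsilon H+o(H)}\to0$, where the first term covers $t\le1$.
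- No other arrival occurs before $T(1+e^{-\varepsilon H})$. By (6), the probability of any violation is at most $2k_*Ke^{-\varepsilon H+o(H)}\to0$.

The first property also gives $\log T\ge(u_0-\varepsilon)H$.

### C.4 Each task is learned before the next arrives

Let $\Phi=\sum_k\ell_k$, summed over rewarded tasks. We prove inductively that
$$\Phi(T^-)\le e^{3\varepsilon H}/T\tag{7}$$
at each arrival. This is trivial at the first arrival. Given the estimates above, each inductive step fails with probability at most $e^{-c(\varepsilon)H}$, which permits a union bound over all arrivals.

**The initial window.** Suppose task $k$ arrives at $T$, and put $T'=T(1+e^{-5\varepsilon H})$. Work on $[T,T']$ until the older tasks have added more than 1 to $\|\alpha\|_1$. For $i\in k$,
$$|z_i-\alpha_i|\le C\sqrt H+\mu H\max_{i'\in k}\alpha_{i'} .$$
Lemma 5 gives $\alpha_i=L_k+o(H)$ and $z_i=L_k+o(H)$. In particular, the coefficients of task $k$ have norm at most $CH^{3/2}$.

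Since $\|G-I\|\le C/H$, each old margin falls by at most $C\sqrt H$. By (7), the old tasks have total loss at most $e^{3\varepsilon H+o(H)}/T$. Their expected contribution to $\|\alpha\|_1$ during the window is thus at most $e^{-2\varepsilon H+o(H)}$. It exceeds 1 only with exponentially small probability.

Lemma 4 and the bound on $R(T^-)$ now give $p_k\ge e^{3c_0H}/T$ throughout the window. By (1), $n_k(T')\ge e^{c_0H}$. Therefore $\Phi(T')\le e^{-c_0H/2}$.

**The remaining time.** Let $\Phi_0$ be a small constant. While $\Phi\le\Phi_0$, all rewarded tasks have $p_j\ge1/2$. Let $\mathbf q$ collect their values $q_i$, and let $\mathbf p$ assign $p_j$ to each state of task $j$. Taylor expansion, with $\ell''(z)\le\sigma(-z)$, bounds the drift of $\Phi$ by
$$-\eta\langle\mathbf q,G(\mathbf p\circ\mathbf q)\rangle+C\|\mathbf q\|_\infty\|\mathbf q\|^2\le-c\|\mathbf q\|^2\le-c\,\Phi^2/N .$$
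So $\Phi$ is a supermartingale until it exceeds $\Phi_0$ or a new task arrives. The former has probability at most $e^{-c_0H/2}/\Phi_0$.

Set $\Phi$ to zero after either event. Jensen's inequality and the drift bound give
$$\mathbb E\,\Phi(T'+s)\le CN/s.\tag{8}$$
Apply the maximal inequality on the $O(H)$ dyadic ranges of $s\ge1$ before $t_0$. Except with probability $CHe^{-\varepsilon H}$, it gives $\Phi(T'+s)\le2Ne^{\varepsilon H}/s$ on all of them.

The next arrival $T''$ satisfies $T''-T'\ge T''e^{-\varepsilon H}/4$ by Section C.3. This proves (7) at $T''$.

### C.5 Proof of Theorem 3, part 1

Let $r(t)$ be the number of rewarded tasks. At $t=e^{u'H}$, with fixed $u'\in[u_0,u]$, we have $\|L\|\le\sqrt{r(t)}\,(u'+o(1))H$. Equation (6) implies
$$r(t)/D\ge\bigl(\psi^{-1}(u')/u'\bigr)^2-o(1).$$
Since $r$ is nondecreasing, $r(e^{uH})/D\ge c(u)-o(1)$.

For the upper bound, consider an arrival $T=e^{u'H}$ preceded by $r$ others. Each earlier task has had success probability at least $1/2$ for a duration of at least $Te^{-\varepsilon H}/4$. By (1), it has $L_j\ge(u'-2\varepsilon)H$. The bound on $R(T^-)$ yields
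$$\psi\bigl((u'-2\varepsilon)\sqrt{r/D}\bigr)\le u'+\varepsilon.\tag{9}$$
Here $u'\ge u_0-\varepsilon$. Letting $\varepsilon$ be arbitrarily small gives $r(e^{uH})/D\le c(u)+o(1)$. It also shows that w.h.p. the stopping level $\lfloor2k_*\rfloor$ is not reached.

By Section C.4, the rewarded tasks other than the last have bounded total loss. By (5), the unrewarded tasks contribute $o(1)$ to $J$. Thus $J=r+O(1)$, which proves part 1. ∎

### C.6 Proof of Theorem 3, part 2

For $b>0$, the ratio $v/\psi(v)$ has a unique maximizer $v_*$ and strictly decreases beyond it (Appendix D.1). Put $u_*=\psi(v_*)$ and take $U\ge u_*+2$. There is $c>0$ such that
$$\psi\bigl(u\sqrt{c_*}\bigr)\ge(1+c)u\qquad\text{for }u\ge u_*+1.\tag{10}$$

By part 1, $(1+o(1))k_*$ tasks have been rewarded at time $e^{u_*H}$, and the same is true at $t_0$. For small $\varepsilon$, (9) and (10) exclude arrivals between $e^{(u_*+1)H}$ and $t_0$.

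After $t_0$, continue the process using only the tasks already rewarded. We show that the total intensity the other tasks would have in this continuation tends to zero. The same rule defines a continuation of the process without task $j$, so Section C.2 applies once we have a cover of the directions.

Write $\tau=\log t$. The supermartingale of Section C.4 now runs forever, and w.h.p. it never exceeds $\Phi_0$. Apply (8) and the maximal inequality with threshold $a^2HN2^{-a}$ on the range $s\in[2^a,2^{a+1}]$. The failure probabilities sum to $O(1/H)$. Hence w.h.p., for all $t\ge t_0$ and all rewarded tasks and states,
$$\Phi\le e^{o(H)}\tau^2/t,\qquad L_k=\tau+O(1),\qquad\langle w,x_i\rangle\ge\tau-2\log\tau-o(H).\tag{11}$$

Let $w^\circ$ be the vector of least norm with $\langle w^\circ,x_i\rangle\ge1$ on the rewarded states. Its optimality conditions give
$$w^\circ=\sum_i\omega_ix_i,\qquad\omega_i\ge0,\qquad\sum_i\omega_i=\|w^\circ\|^2\le2N .$$
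Put $V=\|w-\tau w^\circ\|^2$. Between rewards, (11) gives
$$\frac{dV}{d\tau}=2\sum_i\omega_i\bigl(\tau-\langle w,x_i\rangle\bigr)\le4N\bigl(2\log\tau+o(H)\bigr).$$
A reward on task $k$ increases $V$ by at most
$$2\eta\sum_{i\in k}q_i\bigl(\langle w,x_i\rangle-\tau+\eta\bigr)\le CH/t,$$
because $q_i\le e^{-z_i}$. Since $n_k(t)\le3t$, these increases sum to $O(N\tau)$. Also $V(t_0)\le e^{o(H)}$. Therefore $V\le e^{o(H)}\tau\log\tau$.

It follows that the direction of $w$ stays within $1/d$ of that of $w^\circ$ once $\tau$ exceeds some value $e^{o(H)}$. Before then, $\|\alpha\|_1\le e^{o(H)}$. The entire infinite path thus has the cover required in Section C.2, and (5) holds at all times.

Equations (5), (10) and (11) give $p_j(t)\le t^{-1-c/2}$ for all unrewarded $j$ and all $t\ge t_0$. Their total intensity is $o(1)$, so w.h.p. the original process equals the continuation forever. By (11), all rewarded tasks are solved in the limit. ∎

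## Appendix D. Constants and contrast examples

### D.1 The function $\psi$

Exchanging $Z_1$ and $Z_2$ shows that $\Xi$ is symmetric. Its sign is that of $Z_1-Z_2$, so it has no atom at zero. Thus $\psi$ is even, strictly convex, and strictly increasing on $[0,\infty)$.

Let $\chi=\mathbb E|\Xi|/2$. Writing $\ell(z)=\max(-z,0)+\log(1+e^{-|z|})$ and using dominated convergence gives $\psi(v)-\chi v\to-b/2$ as $v\to\infty$.

If $b=0$, then $\psi(v)>\chi v$ for every $v$, so $c_*=\chi^{-2}$. If $b>0$, then $v/\psi(v)$ eventually exceeds its limit $1/\chi$, so it attains a maximum. Since $\psi-v\psi'$ strictly decreases, the maximizer is unique and the ratio strictly decreases beyond it.

For kernels, $\chi=s/\sqrt{2\pi}$. For networks, put $\varsigma=\operatorname{sign}(Z_1-Z_2)$ and write $\phi(x)=\frac{1+\beta}2x+\frac{1-\beta}2|x|$. The absolute-value term has zero mean against $\varsigma$, so
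$$\mathbb E|F(Z_1,Z_2)|=\frac{1+\beta}{1+\beta^2}\,\mathbb E[\varsigma(Z_1-\beta Z_2)]=\frac{(1+\beta)^2}{(1+\beta^2)\sqrt\pi}.$$
This gives the table in Section 2.3.

For linear policies, $e^b\psi(v)$ increases to $e^{v^2/2}$ as $b\to\infty$, uniformly on compact sets by Dini's theorem. Monotonicity in $b$ and $\lim_{v\to\infty}v/(e^b\psi(v))=e^{-b}/\chi$ control large $v$. Hence $e^{-2b}c_*\to\max_vv^2e^{-v^2}=1/e$. Since $u_0\sim e^{-b}$, this is the limit stated in Section 3.

### D.2 Proof of Proposition 2

For a table, $z_i=b+\alpha_i$ and $p_k\ge e^{-u_0H}$. At time $e^{uH}$, (1) gives $L_k\ge(u-u_0)H-C$ for all $k$. Lemma 5 then gives $K-J\le CKHe^{-(u-u_0)H}\to0$.

For networks, we use a perceptron-type comparison, as in [13]. By (G2), the Gram matrix of all states has eigenvalues in $[1/2,3/2]$. So there is a vector $w^\circ$ with $y_i\langle w^\circ,x_i\rangle=1$ for all $i$ and $\|w^\circ\|^2\le2KH$.

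Let $W$ collect the hidden weights, and let $W^\circ$ have rows $a_\nu w^\circ/(\beta\sqrt m)$. Then
$$y_i\langle\nabla f(x_i),W^\circ\rangle\ge1,\qquad y_i\langle\nabla f(x_i),W\rangle=z_i-b .$$
Project the rows of $W(0)$ onto the span of the features, which leaves the policy dynamics unchanged.

Fix $\lambda=\log t$ and put $V=\|W-\lambda W^\circ\|_F^2$. Then $V(0)\le CKH\lambda^2$. A reward on task $k$ changes $V$ by at most
$$2\eta\sum_{i\in k}q_i(z_i-b-\lambda+\eta)\le-\eta\|\mathbf q_k\|_1+CHe^{-\lambda}.$$
The expected number of rewards by time $t$ is at most $Kt$. Conditionally on the tasks, it follows that $\mathbb E\sum_{\text{rewards}}\|\mathbf q_k\|_1\le CKH\log^2t$.

Each task is rewarded with intensity at least $\zeta e^{-u_0H}$, and $\|\mathbf q_k\|_1\ge1-p_k$. Therefore
$$\mathbb E\,\frac1t\int_0^t(K-J)\le\frac{CKH\,e^{u_0H}\log^2t}{\zeta\,t}\longrightarrow0 .\qquad∎$$
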